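# Ahead-of-Time Energy Planning for Multipoint Communication Systems: Size-Free Sample Complexity under a Bounded Buy/Sell Price Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations (BSs) that buy energy ahead of time must commit before channels and real-time prices are known. The usual remedy is to minimize the bill over recorded data. For general convex costs, this can overfit unless the record grows linearly with the number of decisions. We show that smart-grid powered coordinated multi-point (CoMP) systems are an exception. Suppose that states are i.i.d., prices and energies are bounded, the users' requirements are always feasible, and the real-time purchase price is at most $\kappa$ times the selling price. Fix the harvests, ahead-of-time prices and battery prices independently of the record. Then, with probability at least $1-\exp(-m)$, every plan that is optimal for $n$ recorded slots has excess cost $O(\sqrt{\kappa m/n})$ per BS, for any numbers of BSs, antennas and users, and any channel distribution. No regularization is used, and uniform convergence can fail. The rate in $n$ is optimal, and so is the factor $\sqrt\kappa$ when a solver tolerance of $1/n$ is allowed. As a consequence, a two-scale controller that remembers only the previous interval of $T$ slots comes within $O(\sqrt{\kappa/T})$ per BS of the clairvoyant optimum, plus explicit terms for battery size and leakage. No online controller improves on the order $T^{-1/2}$ in the worst case.

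## I. Introduction

Cellular networks connected to a smart grid can trade energy at two speeds. A flat supply for the next market interval is contracted in advance, and the mismatch in each slot is settled in real time. With coordinated multi-point (CoMP) transmission, the contracts of different base stations (BSs) cannot be chosen separately, because beamforming moves load toward the BSs that have energy to spare. Planning is thus a stochastic program with one variable per BS and an unknown, high-dimensional channel distribution.

Joint beamforming and two-way energy trading were studied in [2], and a robust version in [3]. Building on the Lyapunov techniques of [4], [5], Wang *et al.* [1] introduced the two-scale CoMP model with leaky batteries that we consider here. Their planner runs a stochastic subgradient iteration on states drawn repeatedly from the recorded past. Stored realizations also drive the distributed scheme in [6].

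With a finite record, the iteration of [1] solves the *empirical* planning problem, also called the sample average approximation (SAA). This raises a question that appears not to have been examined: **must the record grow with the size of the network?**

The general theory suggests that it must. For $I$ BSs and accuracy $\delta$ per BS, covering arguments ask for $\tilde O(I/\delta^2)$ samples [7]. The best bound for general convex Lipschitz costs is $\tilde O(I/\delta+1/\delta^2)$, due to Carmon, Livni and Yehudayoff [10]. Dependence on the dimension is necessary in that class [8], [9], even when the empirical minimizer is unique [11]. General-purpose dimension-free guarantees rely on strong convexity or an added regularizer [8], [12], [13], or on a specific algorithm such as a single pass over the data [14]. The bounds of [15] concern the optimal value and do not certify the computed plan. The planning cost of [1] is nonsmooth, may be flat on a large set, and is not regularized.

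We prove that the record need not grow at all, provided that surplus energy sells in real time for at least a fraction $1/\kappa$ of its purchase price. The reason is that power is quadratic in the beamformers. Two nearly optimal plans may be far apart, but they induce nearly the same beamformers, and once these are frozen the problem splits across BSs. For bounded i.i.d. states with feasible user requirements, our contributions are as follows.

- For battery prices fixed independently of the record, $36\kappa/\delta^2$ samples give expected excess cost at most $\delta$ per BS, whichever empirical minimizer is returned. A sub-Gaussian tail bound holds for all approximate minimizers simultaneously (Theorem 1).
- In closed loop, planning on the previous $T$ slots alone comes within $O(\sqrt{\kappa/T})$ per BS of the clairvoyant optimum, apart from explicit storage terms (Theorem 2).
- Both square-root rates are optimal (Proposition 2). The dependence on $\kappa$ is optimal for solver tolerances of at least $1/n$. An exact minimizer can fail if selling prices are zero, or if beamforming is replaced by linear load sharing (Proposition 3).

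We borrow the linearization at the true optimum from [10], [15], the leave-one-out comparison from [8], [12], and the computation of moments through held-out samples from [16]. The new step is the deterministic inequality in Proposition 1, which takes the place of stability of the minimizer.

Section II gives the models and Section III the management scheme. Section IV contains the analysis, Section V tests its sharpness on explicit instances, and Section VI concludes.

*Notation.* Vectors and matrices are in boldface, a prime on a vector denotes its transpose, and $[y]^+:=\max\{y,0\}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\partial$ for the subdifferential.

## II. System Models

We use the model of [1], in which $I$ BSs with $M$ antennas each serve $K$ single-antenna users. Interval $r$ consists of the slots $rT,\ldots,(r+1)T-1$. Units are chosen so that the bounds on prices and per-slot energies below equal one.

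### A. Ahead-of-Time Market

At the start of interval $r$, the controller observes a slow state $\zeta_r$. It consists of prices $0\le\beta^{\rm lt}\le\alpha^{\rm lt}\le1$ and bounded per-slot harvests $a_i$. The controller then selects a *plan* $\mathbf x\in[0,1]^I$, and BS $i$ receives $x_i$ in every slot of the interval. The cost per slot is
$$
g(\mathbf x):=\sum_i g_i(x_i),\qquad g_i(y):=\max\{\alpha^{\rm lt}(y-a_i),\ \beta^{\rm lt}(y-a_i)\}.
$$
The cap on $x_i$ is our addition. Without it, a record with unusually high selling prices makes the empirical problem unbounded.

### B. Coordinated Beamforming

The fast state $\xi$ of a slot consists of the channel vectors $\mathbf h_k\in\mathbb C^{MI}$ and real-time prices $0\le\beta\le\alpha\le1$. Let $\mathbf W=[\mathbf w_1,\ldots,\mathbf w_K]$ collect the beamformers, and let $\mathbf W_i$ be the rows belonging to BS $i$. Its transmit power is $p_i(\mathbf W):=\|\mathbf W_i\|_F^2$.

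After a phase rotation [17], the signal-to-interference-plus-noise ratio targets $\gamma_k$ and the power limits take the form
$$
\sqrt{\gamma_k\Big(\sum_{l\ne k}|\mathbf h_k^H\mathbf w_l|^2+1\Big)}\le \mathrm{Re}\{\mathbf h_k^H\mathbf w_k\}\quad\forall k,\qquad p_i(\mathbf W)\le P^{\max}\le1\quad\forall i,
$$
where the noise has been normalized. These constraints define a compact convex set $\mathcal W(\xi)$.

### C. Real-Time Market and Storage

BS $i$ has circuit power $P_c\ge0$. It charges its battery by $b_i\in[b^{\min},b^{\max}]$, a range that contains zero and has length at most one. With storage efficiency $\eta\in(0,1]$,
$$
C_i(t+1)=\eta C_i(t)+b_i(t),\qquad 0\le C_i(t)\le C^{\max},\qquad C_i(0)=0. \tag{1}
$$
An imbalance $y$ costs $G(y;\xi):=\max\{\alpha y,\beta y\}$. The total cost of slot $t$ is therefore
$$
\Phi(t):=g(\mathbf x)+\sum_iG\big(P_c+p_i(\mathbf W)+b_i-x_i;\xi_t\big).
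$$

We make two assumptions.

**(A1)** The sequences $\{\xi_t\}$ and $\{\zeta_r\}$ are i.i.d. and mutually independent, and $\mathcal W(\xi)$ is never empty.

**(A2)** There is $\kappa\ge1$ such that $\alpha\le\kappa\beta$ in every fast state.

Channels and prices within a slot may be arbitrarily dependent. The price ratio in the simulations of [1] is $\kappa=10/3$.

## III. History-Based Resource Management

### A. Planning from a Finite Record

The controller of [1] values stored energy at prices $\boldsymbol\theta\in\mathbb R^I$, which are held fixed over an interval. Minimizing out the charging decision gives the effective tariff
$$
\psi_i(y;\xi):=\min_{b^{\min}\le b\le b^{\max}}\{G(P_c+y+b;\xi)-\theta_ib\}.
$$
It is convex on $\mathbb R$, with slopes in $[\beta,\alpha]$. Define
$$
F(\mathbf x;\xi):=\min_{\mathbf W\in\mathcal W(\xi)}\sum_i\psi_i\big(p_i(\mathbf W)-x_i;\xi\big),\qquad \ell(\mathbf x;\xi):=g(\mathbf x)+F(\mathbf x;\xi). \tag{2}
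$$
Since each $\psi_i$ is convex and nondecreasing, $F(\cdot;\xi)$ is convex on $\mathbb R^I$. Its partial slopes lie in $[-1,0]$, and those of $g$ lie in $[0,1]$. Hence, for any two plans,
$$
|\ell(\mathbf x;\xi)-\ell(\tilde{\mathbf x};\xi)|\le\|\mathbf x-\tilde{\mathbf x}\|_1\le I. \tag{3}
$$

Up to scaling, the planning problem of [1] is to minimize $J(\mathbf x):=\mathbb E\,\ell(\mathbf x;\xi)$. Given a record $\xi_1,\ldots,\xi_n$, one minimizes instead
$$
\hat J(\mathbf x):=\frac1n\sum_{t=1}^n\ell(\mathbf x;\xi_t).
$$
All minima over plans are taken on $[0,1]^I$. A plan is an *$\epsilon$-minimizer* if $\hat J(\mathbf x)\le\min\hat J+\epsilon I$. Its *excess cost* is $R(\mathbf x):=J(\mathbf x)-\min J$.

### B. Two-Scale Control with One Interval of Memory

Assume that there is a parameter $V$ satisfying
$$
T\le V\le C^{\max}-3T,\qquad (1-\eta)V\le\tfrac12. \tag{4}
$$
We consider the following version of the controller of [1].

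- **Battery prices.** At the start of interval $r$, set $\theta_i[r]:=(V+2T-C_i(rT))/V$.
- **Planning.** Let $\mathbf x[r]$ be any minimizer of $\hat J$, formed from $\zeta_r$, $\boldsymbol\theta[r]$ and the $T$ fast states of interval $r-1$. The first plan is arbitrary.
- **Beamforming and charging.** In slot $t$, use the beamformers and charging amounts that attain $F(\mathbf x[r];\xi_t)$. Break ties by a fixed measurable rule depending only on $(\boldsymbol\theta[r],\mathbf x[r],\xi_t)$.

## IV. Performance Analysis

Until Section IV-D, both $\zeta$ and $\boldsymbol\theta$ are fixed. We use one standard fact: for finite convex integrands with finite expectation, every subgradient of the expectation is the mean of a measurable selection of subgradients [7, Ch. 7].

Let $\mathbf x^*$ minimize $J$. By this fact and the separability of $g$, there are multipliers with $-\boldsymbol\lambda^*(\xi)\in\partial F(\mathbf x^*;\xi)$ whose mean $\boldsymbol\sigma^*:=\mathbb E\boldsymbol\lambda^*(\xi)$ satisfies
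$$
g_i(y)-g_i(x_i^*)\ge\sigma_i^*(y-x_i^*),\qquad\forall y\in[0,1],\ \forall i. \tag{5}
$$
As in [10], introduce the divergence
$$
D(\mathbf x;\xi):=\ell(\mathbf x;\xi)-\ell(\mathbf x^*;\xi)+(\boldsymbol\lambda^*(\xi)-\boldsymbol\sigma^*)'(\mathbf x-\mathbf x^*).
$$
For every plan,
$$
D(\mathbf x;\xi)\ge0,\qquad \mathbb E\,D(\mathbf x;\xi)=R(\mathbf x). \tag{6}
$$

### A. Freezing the Beamformers

The first lemma contains all that we need about the wireless network.

**Lemma 1.** *Let $\mathbf W$ attain $F(\mathbf x;\xi)$, let $\mathbf p$ be its power vector, and let $-\boldsymbol\lambda\in\partial F(\mathbf x;\xi)$. Then:*

*i) $\lambda_i\in\partial\psi_i(p_i-x_i;\xi)\subseteq[\beta,\alpha]$ for all $i$;*

*ii) the power vector $\tilde{\mathbf p}$ of any $\tilde{\mathbf W}\in\mathcal W(\xi)$ satisfies $\boldsymbol\lambda'(\tilde{\mathbf p}-\mathbf p)\ge\frac\beta4\|\tilde{\mathbf p}-\mathbf p\|_2^2$.*

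*Proof.* For every $\mathbf d\in\mathbb R^I$,
$$
\sum_i\psi_i(p_i-x_i-d_i;\xi)\ge F(\mathbf x+\mathbf d;\xi)\ge F(\mathbf x;\xi)-\boldsymbol\lambda'\mathbf d,
$$
with equality at $\mathbf d=\mathbf 0$. This gives i).

Take $\mathbf d=\tilde{\mathbf p}-\mathbf p$. Using $\tilde{\mathbf W}$ at $\mathbf x+\mathbf d$ reproduces the imbalances of $\mathbf W$ at $\mathbf x$. Thus $F(\mathbf x+\mathbf d;\xi)\le F(\mathbf x;\xi)$, which forces $\boldsymbol\lambda'\mathbf d\ge0$. So $\mathbf W$ minimizes the quadratic form $\sum_i\lambda_i\|\mathbf W_i\|_F^2$ over the convex set $\mathcal W(\xi)$. Expanding this form at $\mathbf W$ and using first-order optimality yields
$$
\boldsymbol\lambda'(\tilde{\mathbf p}-\mathbf p)\ge\sum_i\lambda_i\|\tilde{\mathbf W}_i-\mathbf W_i\|_F^2.
$$
Finally, $\lambda_i\ge\beta$, and $|\tilde p_i-p_i|\le2\|\tilde{\mathbf W}_i-\mathbf W_i\|_F$ because powers are at most one. ∎

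Now fix any states $\xi_1,\ldots,\xi_N$, and write $\psi_{t,i}:=\psi_i(\cdot;\xi_t)$. Let $\bar{\mathbf x}$ minimize $\bar J:=\frac1N\sum_t\ell(\cdot;\xi_t)$, and let $\bar{\mathbf p}^t$ be optimal powers at $(\bar{\mathbf x},\xi_t)$. If these powers are frozen and BS $i$ changes its plan to $y$, its average cost changes by
$$
B_i(y):=g_i(y)-g_i(\bar x_i)+\frac1N\sum_t\big[\psi_{t,i}(\bar p_i^t-y)-\psi_{t,i}(\bar p_i^t-\bar x_i)\big].
$$
The sum $\sum_iB_i(x_i)$ can be much larger than $\bar J(\mathbf x)-\bar J(\bar{\mathbf x})$. One integration repairs this.

**Lemma 2.** *Under (A2), each $B_i$ is nonnegative on $[0,1]$, and every plan satisfies*
$$
\sum_i\Big|\int_{\bar x_i}^{x_i}B_i(y)\,dy\Big|\le2\kappa\,[\bar J(\mathbf x)-\bar J(\bar{\mathbf x})].
$$

*Proof.* As in (5), choose $-\bar{\boldsymbol\lambda}^t\in\partial F(\bar{\mathbf x};\xi_t)$ whose average $\bar{\boldsymbol\sigma}$ makes
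$$
v_i(y):=g_i(y)-g_i(\bar x_i)-\bar\sigma_i(y-\bar x_i)
$$
nonnegative on $[0,1]$. Put
$$
u_{t,i}(y):=\psi_{t,i}(\bar p_i^t-y)-\psi_{t,i}(\bar p_i^t-\bar x_i)+\bar\lambda_i^t(y-\bar x_i).
$$
By Lemma 1-i), $u_{t,i}$ is nonnegative, convex and $(\alpha_t-\beta_t)$-Lipschitz on $\mathbb R$, and it vanishes at $\bar x_i$. The linear terms cancel on averaging, so $B_i=v_i+\frac1N\sum_tu_{t,i}\ge0$.

Let $\bar{\mathbf p}^t+\mathbf s^t$ be optimal powers at $(\mathbf x,\xi_t)$. Substitution and Lemma 1-ii) give
$$
\begin{aligned}
\bar J(\mathbf x)-\bar J(\bar{\mathbf x})
&=\sum_iv_i(x_i)+\frac1N\sum_{t,i}\big[u_{t,i}(x_i-s_i^t)+\bar\lambda_i^ts_i^t\big]\\
&\ge\sum_iv_i(x_i)+\frac1N\sum_{t,i}\Big[u_{t,i}(x_i-s_i^t)+\frac{\beta_t}4(s_i^t)^2\Big].
\end{aligned}\tag{7}
$$

Drop the indices and suppose that $x\ge\bar x$; the other case is symmetric. For $y\in[\bar x,x]$,
$$
u(y)\le u(x-s)+(\alpha-\beta)[y-x+s]^+.
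$$
This follows from monotonicity to the right of $\bar x$ when $y\le x-s$, and from the Lipschitz bound otherwise. Integrating, and using $x-\bar x\le1$ and (A2), we obtain
$$
\int_{\bar x}^xu(y)\,dy\le u(x-s)+\frac{\alpha-\beta}2s^2\le2\kappa\Big[u(x-s)+\frac\beta4s^2\Big]. \tag{8}
$$
Monotonicity also gives $\int_{\bar x}^xv\le v(x)$. Summing these bounds and comparing with (7) completes the proof. ∎

### B. Pairing States with Different Plans

In a leave-one-out comparison, each state is evaluated at a different plan. We will bound the resulting cost even when the pairing is adversarial, starting with one dimension.

**Lemma 3.** *Let $\phi_1,\ldots,\phi_N:[0,1]\to[0,\infty)$ be convex and $2$-Lipschitz, with average $\bar\phi$. Suppose that $y_0\in[0,1]$ and $z\in\mathbb R$ make $B(y):=\bar\phi(y)-\bar\phi(y_0)-z(y-y_0)$ nonnegative on $[0,1]$. Then, for any $y_1,\ldots,y_N\in[0,1]$,*
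$$
\frac1N\sum_j\phi_j(y_j)\le2\bar\phi(y_0)+|z|+\sqrt{8A},\qquad A:=\frac1N\sum_j\Big|\int_{y_0}^{y_j}B\Big|.
$$

*Proof.* Split $A=A_++A_-$ according to whether $y_j>y_0$ or $y_j<y_0$. For $y>y_0$, let $\pi(y)$ be the fraction of indices with $y_j>y$. Then
$$
\frac1N\sum_{j:\,y_j>y_0}[\phi_j(y_j)-\phi_j(y_0)]=\int_{y_0}^1\frac1N\sum_{j:\,y_j>y}\phi_j'(y)\,dy. \tag{9}
$$
The integrand is at most $2\pi(y)$. It is also at most $\bar\phi'(y)+\frac1N\sum_j[-\phi_j'(y)]^+$. Since $\bar\phi'=B'+z$, it is bounded by
$$
\omega(y)+|z|+\frac1N\sum_j[-\phi_j'(y)]^+,\qquad\omega:=\min\{B',2\pi\}.
$$
The convex function $B$ is minimized at $y_0$, so $\omega\ge0$ on $(y_0,1)$. Bounding one factor by $2\pi$ and the other by $B'$, we get
$$
\Big(\int_{y_0}^1\omega\Big)^2=2\int_{y_0}^1\omega(y)\int_{y_0}^y\omega(\tilde y)\,d\tilde y\,dy\le4\int_{y_0}^1\pi(y)B(y)\,dy=4A_+.
$$
Consequently, (9) is at most
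$$
2\sqrt{A_+}+(1-y_0)|z|+\frac1N\sum_j\Big[\phi_j(y_0)-\min_{[y_0,1]}\phi_j\Big].
$$

The indices with $y_j<y_0$ obey the mirror-image bound. By convexity, $\phi_j$ drops below $\phi_j(y_0)$ on at most one side of $y_0$. By nonnegativity, the drop is at most $\phi_j(y_0)$. Add the two bounds and use $2\sqrt{A_+}+2\sqrt{A_-}\le\sqrt{8A}$. ∎

Lemma 2 controls exactly the integrals that appear in Lemma 3. Together they yield the key inequality.

**Proposition 1.** *Under (A2), any states $\xi_1,\ldots,\xi_N$ and any plans $\mathbf x^1,\ldots,\mathbf x^N$ satisfy*
$$
\frac1N\sum_jD(\mathbf x^j;\xi_j)\le3\|\mathbf z\|_1+4\sqrt{\frac{\kappa I}N\sum_j\big[\bar J(\mathbf x^j)-\min\bar J\big]},
$$
*where $\mathbf z:=\frac1N\sum_t\boldsymbol\lambda^*(\xi_t)-\boldsymbol\sigma^*$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Proposition 1 is deterministic, and the plans need not be close to one another. Randomness will enter through $\mathbf z$. For i.i.d. states, each $z_i$ is a centered average of $N$ variables in $[0,1]$, so that
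$$
\big(\mathbb E\|\mathbf z\|_1^m\big)^{1/m}\le\frac I2\sqrt{\frac mN},\qquad m=1,2,\ldots \tag{10}
$$
For $m=1$, use $\mathbb Ez_i^2\le1/(4N)$. For $m\ge2$, combine $|y|^m\le(m/s)^m\exp(s|y|-m)$ with Hoeffding's bound $\mathbb E\exp(s|z_i|)\le2\exp(s^2/(8N))$ at $s=2\sqrt{mN}$. Then sum over $i$ by Minkowski's inequality.

### C. Main Theorem

We can now answer the question posed in Section I.

**Theorem 1.** *Assume (A1)–(A2), fix $\zeta$ and $\boldsymbol\theta$, and let the record consist of $n$ i.i.d. fast states. Let $\epsilon\ge0$.*

*i) If a possibly randomized planner outputs $\hat{\mathbf x}$ with $\mathbb E[\hat J(\hat{\mathbf x})-\min\hat J]\le\epsilon I$, then*
$$
\frac1I\,\mathbb ER(\hat{\mathbf x})\le6\sqrt{\kappa\Big(\epsilon+\frac1n\Big)}.
$$

*ii) For each integer $m\ge1$, with probability at least $1-\exp(-m)$, every $\epsilon$-minimizer $\mathbf x$ satisfies*
$$
\frac1I\,R(\mathbf x)\le15\sqrt{\kappa\Big(\epsilon+\frac mn\Big)}.
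$$

*Proof.* For i), set $m=1$. For ii), let the planner return a measurably selected $\epsilon$-minimizer of largest excess cost. Such a selection exists by compactness and continuity in $\mathbf x$.

Draw $N=n+m$ i.i.d. states. For each set $S$ of $m$ indices, let $\hat J_S$ and $\mathbf x^S$ be the empirical cost and the planner's output on the states outside $S$. By (3),
$$
\bar J(\mathbf x^S)-\min\bar J\le\hat J_S(\mathbf x^S)-\min\hat J_S+\frac{mI}n. \tag{11}
$$
The states in $S$ are independent of each other and of $\mathbf x^S$. By (6), therefore,
$$
\mathbb E\big[R(\hat{\mathbf x})^m\big]=\mathbb E\prod_{j\in S}D(\mathbf x^S;\xi_j). \tag{12}
$$

For i), average (12) over the singletons $S=\{j\}$ and apply Proposition 1. Jensen's inequality, (10) and (11) give
$$
\mathbb ER(\hat{\mathbf x})\le\frac{3I}{2\sqrt n}+4I\sqrt{\kappa(\epsilon+1/n)},
$$
which implies the claim.

For ii), put $\Delta:=\epsilon+m/n$ and
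$$
U_j:=\max\{D(\mathbf x;\xi_j):\ \mathbf x\in[0,1]^I,\ \bar J(\mathbf x)\le\min\bar J+I\Delta\}.
$$
By (6) and (11), $0\le D(\mathbf x^S;\xi_j)\le U_j$. Maclaurin's inequality says that the average of $\prod_{j\in S}U_j$ over all $m$-sets is at most $(\frac1N\sum_jU_j)^m$. Proposition 1, applied to the maximizers defining the $U_j$, gives
$$
\frac1N\sum_jU_j\le3\|\mathbf z\|_1+4I\sqrt{\kappa\Delta}.
$$
Averaging (12) over $S$ and using (10), we find $(\mathbb E[R(\hat{\mathbf x})^m])^{1/m}\le5.5\,I\sqrt{\kappa\Delta}$. Markov's inequality finishes the proof, since $5.5\exp(1)<15$. ∎

We add three comments on the scope of the theorem.

1) With an exact solver, $n\ge36\kappa/\delta^2$ suffices for expected excess cost $\delta$ per BS. This improves on the general bound of [10] once $I$ is large compared with $\kappa/\delta$. The constants do not involve $M$, $K$, the targets $\gamma_k$, the conditioning of the channels, or any feasibility margin.

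2) Only the optimization error of the solver matters. The resampling iteration of [1] may therefore revisit the record arbitrarily often, with no need for early stopping.

3) The argument extends to other two-settlement problems. Suppose that
$$
F(\mathbf x;\xi)=\min_{\mathbf p\in\mathcal P(\xi)}\Big\{c(\mathbf p;\xi)+\sum_i\psi_i(p_i-x_i;\xi)\Big\}
$$
is integrable, where $\mathcal P(\xi)$ is compact and convex and $c(\cdot;\xi)$ is continuous and $\mu$-strongly convex. Network-constrained dispatch with quadratic generation costs is an example. The proof of Lemma 1 then gives
$$
c(\tilde{\mathbf p})-c(\mathbf p)+\boldsymbol\lambda'(\tilde{\mathbf p}-\mathbf p)\ge\frac\mu2\|\tilde{\mathbf p}-\mathbf p\|_2^2.
$$
Use this left side in place of $\boldsymbol\lambda'(\tilde{\mathbf p}-\mathbf p)$ in (7) and Appendix A, and use $\mu/2$ in place of $\beta/4$ in (7)–(8). Theorem 1 follows with $\kappa=\max\{1,1/\mu\}$, without (A2).

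### D. Closed-Loop Performance

In operation, the battery prices depend on the very states that form the record. This dependence is weak enough for Theorem 1 to be used. Let $\Phi^{\rm off}$ be the infimum of $\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\Phi(t)$ over all feasible schedules, including those that know the entire future.

**Theorem 2.** *Under (A1)–(A2) and (4), the controller of Section III-B satisfies (1), and*
$$
\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\Phi(t)\le\Phi^{\rm off}+I\Big[7\sqrt{\frac\kappa T}+9\sqrt\kappa\,\frac TV+12(1-\eta)V\Big].
$$

*Proof.* See Appendix B. ∎

The last two terms are the capacity and leakage penalties familiar from [1], [5]. The first covers both the short record and the lack of foresight.

## V. Worst-Case Tests

This section examines sharpness on instances that can be evaluated by hand.

### A. Limits for All Planners

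**Proposition 2.** *The following hold for every $I$, already with $\kappa=1$.*

*i) For every planner using $n$ samples, some instance has $\mathbb ER(\hat{\mathbf x})\ge I/(24\sqrt n)$.*

*ii) There is an instance in which, for all battery parameters, every online controller has long-run average cost at least $\Phi^{\rm off}+I/(7\sqrt T)$.*

*Proof.* Take fixed feasible channels, zero harvests, $\alpha^{\rm lt}=\beta^{\rm lt}=1/2$, and $\alpha_t=\beta_t\in\{0,1\}$. The plan enters $\Phi(t)$ only through $(\frac12-\alpha_t)\sum_ix_i$.

For i), we use the standard two-point argument. Let $\Pr\{\alpha_t=1\}=\frac12\pm\nu$ with $\nu=1/(6\sqrt n)$. The excess costs of any plan under the two laws sum to $\nu I$. The relative entropy per sample is at most $16\nu^2$, so by Pinsker's inequality the two records are within total variation distance $1/2$. The two expected excess costs thus sum to at least $\nu I/2$.

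For ii), let $\alpha_t$ be a fair bit. The plan's contribution has mean zero for every online controller. A clairvoyant can copy that controller's beamforming and charging, setting $\mathbf x=\mathbf 1$ when the interval's average price exceeds $1/2$ and $\mathbf x=\mathbf 0$ otherwise. It saves $I\,\mathbb E|Z|/(4T)$ per slot, where $Z$ is a sum of $T$ fair signs. Hölder's inequality gives
$$
\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{T/3},
$$
and $4\sqrt3<7$. ∎

**Remark 2.** The benchmark in [1, Prop. 2] is described as including schedules that know the future, and the stated gap vanishes for large ideal batteries. Part ii) shows that this benchmark must be restricted to online policies. The conclusion survives the strict price spreads required in [1], since a sufficiently small spread changes bounded transactions arbitrarily little.

### B. Roles of the Selling Price and of Beamforming

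The next instance follows the pattern of the overfitting constructions in [8], [9]. Its bad plan is tailored to the recorded states.

**Proposition 3.** *For every $n$, there is a network of $I=4^n$ single-antenna BSs with the following properties, each valid for every record of length $n$.*

*i) For any $\kappa\ge2$ and $\epsilon\ge0$, there are prices satisfying (A2) for which some $\epsilon$-minimizer has $R(\mathbf x)\ge\frac I{16}\min\{\frac12,\sqrt{\kappa\epsilon}\}$.*

*ii) With zero selling prices, some exact minimizer has $R(\mathbf x)\ge I/32$.*

*iii) If beamforming is replaced by linear load sharing, some exact minimizer has $R(\mathbf x)\ge I/32$ even with $\kappa=2$.*

*Proof.* Index the BSs by the vertices of the cube $\{0,1\}^{2n}$. In each slot, one of its $2n$ directions is chosen uniformly, and one user is placed on every edge in that direction. The user has unit gains to the two endpoints, zero gains elsewhere, and target $\gamma=1$. Every feasible schedule has
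$$
\sqrt{p_i}+\sqrt{p_j}\ge1,\qquad\text{and hence}\qquad p_i+p_j\ge\tfrac12,
$$
on each active edge $\{i,j\}$. Conversely, with $P^{\max}=1$, any amplitudes summing to one on each active edge are feasible.

Set $P_c=b^{\min}=b^{\max}=0$, $a_i=1$, $\alpha=\alpha^{\rm lt}=1$, and $\beta^{\rm lt}=\beta\le1/2$. Then
$$
\ell(\mathbf x;\xi)=-\beta I+\min_{\mathbf W}\sum_i\big\{\beta p_i+(1-\beta)[p_i-x_i]^+\big\}.
$$
In every state, the smallest value is $\ell_0=-3\beta I/4$. It is attained on all of $[\frac14,1]^I$.

Let $\chi(i)=\pm1$ be the parity of vertex $i$ over the set of directions present in the record. For $0\le h\le1/2$, put
$$
x_i=\big(\tfrac12+h\chi(i)\big)^2.
$$
An edge in a recorded direction joins opposite signs, so the amplitudes $\sqrt{x_i}$ are feasible. Thus $\hat J(\mathbf x)\le\ell_0+\beta h^2I$.

In an unrecorded direction, $I/4$ edges have two negative endpoints. Each suffers a shortage of at least $\frac12-2(\frac12-h)^2\ge h$. At least half of the directions are unrecorded, so
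$$
R(\mathbf x)\ge\tfrac12(1-\beta)\tfrac I4h\ge hI/16.
$$
For i), take $\beta=1/\kappa$ and $h=\min\{\frac12,\sqrt{\kappa\epsilon}\}$. For ii), take $\beta=0$ and $h=\frac12$.

For iii), require only $p_i+p_j\ge\frac12$ on active edges, and take $\beta=\frac12$. The plan $x_i=(1+\chi(i))/4$ attains $\ell_0$ in every recorded state. In every other state, it has shortage at least $\frac12$ on $I/4$ edges. ∎

For $\kappa\ge2$ and $\epsilon\ge1/n$, Theorem 1 and part i) together determine the worst-case expected excess cost per BS over all networks. It is $\Theta(\min\{1,\sqrt{\kappa\epsilon}\})$.

Taking $\kappa=2$ and $h=1/16$ gives $J(\mathbf x)-\hat J(\mathbf x)\ge I/512$ for every $n$. Hence Theorem 1 cannot be obtained from uniform convergence of $\hat J$ to $J$.

## VI. Conclusions

We asked how long a record the ahead-of-time planner of a CoMP system needs. Under bounded i.i.d. states, feasible user requirements and a bounded real-time price ratio, the answer does not depend on the size of the network. Two-way trading gives every unit of transmit power a value, and beamforming turns that value into curvature in the second-stage decisions. This is enough to rule out overfitting, although the planning cost itself may be flat.

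Two questions remain open. We proved that the factor $\sqrt\kappa$ is necessary for solver tolerances of at least $1/n$, but the best dependence on $\kappa$ for exact minimizers is not determined. Also, our closed-loop analysis uses a record of one interval, and it would be useful to extend it to growing records and temporally correlated channels.

## Appendix

### A. Proof of Proposition 1

Let $\mathbf p^{*t}$ be optimal powers at $(\mathbf x^*,\xi_t)$, and write $\boldsymbol\lambda^{*t}:=\boldsymbol\lambda^*(\xi_t)$. For $y\in[0,1]$, define
$$
\begin{aligned}
\phi_{t,i}(y):={}&\big[g_i(y)-g_i(x_i^*)-\sigma_i^*(y-x_i^*)\big]\\
&+\big[\psi_{t,i}(\bar p_i^t-y)-\psi_{t,i}(p_i^{*t}-x_i^*)-\lambda_i^{*t}(\bar p_i^t-y-p_i^{*t}+x_i^*)\big].
\end{aligned}
$$
The first bracket is nonnegative by (5), and the second by Lemma 1-i). Each is convex and $1$-Lipschitz. Furthermore, $\rho_t:=(\boldsymbol\lambda^{*t})'(\bar{\mathbf p}^t-\mathbf p^{*t})\ge0$ by Lemma 1-ii).

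The frozen powers $\bar{\mathbf p}^t$ are feasible in (2) for every plan, and optimal for $\bar{\mathbf x}$. Therefore
$$
D(\mathbf x;\xi_t)\le\sum_i\phi_{t,i}(x_i)+\rho_t,\qquad\text{with equality at }\mathbf x=\bar{\mathbf x}. \tag{13}
$$
Let $\bar\phi_i$ and $\bar\rho$ denote averages over $t$. Averaging the equality case gives
$$
\sum_i\bar\phi_i(\bar x_i)+\bar\rho=\bar J(\bar{\mathbf x})-\bar J(\mathbf x^*)+\mathbf z'(\bar{\mathbf x}-\mathbf x^*)\le\|\mathbf z\|_1. \tag{14}
$$

From the definitions,
$$
\bar\phi_i(y)-\bar\phi_i(\bar x_i)-z_i(y-\bar x_i)=B_i(y)\ge0.
$$
Lemma 3 thus applies at each BS, with $y_0=\bar x_i$, $y_j=x_i^j$ and
$$
A_i:=\frac1N\sum_j\Big|\int_{\bar x_i}^{x_i^j}B_i\Big|.
$$
Using (13), then (14) with $\bar\rho\ge0$, and the Cauchy–Schwarz inequality, we obtain
$$
\begin{aligned}
\frac1N\sum_jD(\mathbf x^j;\xi_j)&\le2\sum_i\bar\phi_i(\bar x_i)+\bar\rho+\|\mathbf z\|_1+\sum_i\sqrt{8A_i}\\
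&\le3\|\mathbf z\|_1+\sqrt{8I\sum_iA_i}.
\end{aligned}
$$
Lemma 2 gives $\sum_iA_i\le\frac{2\kappa}N\sum_j[\bar J(\mathbf x^j)-\min\bar J]$, which proves the claim. ∎

### B. Proof of Theorem 2

Steps 1 and 2 adapt the Lyapunov argument of [1]. We now display the battery prices as a subscript. Since $|b_i|\le1$,
$$
|\ell_{\boldsymbol\theta}-\ell_{\tilde{\boldsymbol\theta}}|\le\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|_1. \tag{15}
$$
In slot $t$ of interval $r$, the controller pays
$$
\Phi(t)=\ell_{\boldsymbol\theta[r]}(\mathbf x[r];\xi_t)+\boldsymbol\theta[r]'\mathbf b(t). \tag{16}
$$

*Step 1: Feasibility.* We show by induction over intervals that $0\le C_i(t)\le V+3T$.

If $C_i(rT)<2T$, then $\theta_i[r]>1$, so $b_i=b^{\max}\ge0$ throughout the interval. Otherwise, $C_i(t)\ge2T\eta^T-T\ge0$, because (4) gives $\eta^T\ge1-(1-\eta)T\ge1/2$. This proves the lower bound.

If $C_i(rT)>V+2T$, then $\theta_i[r]<0$, so $b_i=b^{\min}\le0$ and the charge cannot rise. Otherwise, it rises by at most $T$. This proves the upper bound.

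In particular, $C_i(t)\le\min\{C^{\max},4V\}$ and $-T/V\le\theta_i[r]\le3$.

*Step 2: The charging term.* Let $d_i[r]:=[C_i((r+1)T)-C_i(rT)]/T$. By (1), the average of $b_i(t)$ over interval $r$ exceeds $d_i[r]$ by an amount in $[0,4(1-\eta)V]$. Hence $|d_i[r]|\le3$.

From $\theta_i[r+1]=\theta_i[r]-Td_i[r]/V$, we have
$$
\theta_i[r]d_i[r]=\frac V{2T}\big(\theta_i[r]^2-\theta_i[r+1]^2\big)+\frac T{2V}d_i[r]^2.
$$
The first term telescopes. The long-run average of the last term in (16) is therefore at most
$$
I\Big[\frac{9T}{2V}+12(1-\eta)V\Big]. \tag{17}
$$

*Step 3: The clairvoyant benchmark.* Define $\Lambda(\boldsymbol\theta):=\mathbb E_\zeta\min J_{\boldsymbol\theta}$, and fix $\boldsymbol\theta\ge\mathbf 0$. Every feasible schedule has $\sum_{t<\tau}b_i(t)\ge0$ by (1). Its total cost is thus at least the sum of the values $\ell_{\boldsymbol\theta}(\mathbf x[r];\xi_t)$ along the schedule.

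Within one interval, $D\ge0$ implies that every plan, however chosen, satisfies
$$
\frac1T\sum_t\ell_{\boldsymbol\theta}(\mathbf x;\xi_t)\ge\frac1T\sum_t\ell_{\boldsymbol\theta}(\mathbf x^*;\xi_t)-\|\mathbf z\|_1.
$$
Here $\mathbf x^*$ corresponds to $(\zeta_r,\boldsymbol\theta)$, and $\mathbf z$ is formed from the $T$ states of the interval. Taking expectations and using (10) gives $\Lambda(\boldsymbol\theta)\le\Phi^{\rm off}+I/(2\sqrt T)$. By (15), it follows that
$$
\Lambda(\boldsymbol\theta)\le\Phi^{\rm off}+I\Big[\frac1{2\sqrt T}+\frac TV\Big]\qquad\text{whenever }\min_i\theta_i\ge-\frac TV. \tag{18}
$$

*Step 4: The planning term.* Fix $r\ge1$. Condition on the past up to and including the choice of $\mathbf x[r-1]$, and let $\bar{\boldsymbol\theta}$ be the conditional mean of $\boldsymbol\theta[r]$.

During interval $r-1$, the plan and the battery prices are frozen. The vectors $\mathbf b(t)$ are thus conditionally independent, with coordinate variances at most $1/4$. By (1),
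$$
\mathbb E\|\boldsymbol\theta[r]-\bar{\boldsymbol\theta}\|_1\le I\nu,\qquad\nu:=\frac{\sqrt T}{2V}.
$$

Condition also on $\zeta_r$, which is independent of these variables. By (15), $\mathbf x[r]$ has expected optimization error at most $2I\nu$ for $\hat J_{\bar{\boldsymbol\theta}}$. Theorem 1-i), applied at the fixed prices $\bar{\boldsymbol\theta}$, and one more use of (15) give
$$
\mathbb EJ_{\boldsymbol\theta[r]}(\mathbf x[r])\le\min J_{\bar{\boldsymbol\theta}}+I\nu+6I\sqrt{\kappa(2\nu+1/T)}.
$$
Note that
$$
\nu\le\frac T{2V},\qquad2\nu+\frac1T\le\Big(\frac1{\sqrt T}+\frac T{2V}\Big)^2.
$$

The states of interval $r$ are independent of $(\boldsymbol\theta[r],\mathbf x[r],\zeta_r)$. Removing the conditioning, the first term in (16) therefore has expectation at most
$$
\mathbb E\Lambda(\bar{\boldsymbol\theta})+I\Big[6\sqrt{\frac\kappa T}+\Big(\frac12+3\sqrt\kappa\Big)\frac TV\Big]. \tag{19}
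$$

By Step 1, (18) applies to $\bar{\boldsymbol\theta}$. Combining (17)–(19), the gap per BS is at most
$$
\frac{6\sqrt\kappa+1/2}{\sqrt T}+(6+3\sqrt\kappa)\frac TV+12(1-\eta)V.
$$
Since $\kappa\ge1$, the theorem follows. ∎
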